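\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\title{A Trichotomy for Approximating Partition Functions\\ in Constant Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

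\begin{document}
\maketitle

\begin{abstract}
We study the running time needed to approximate the log partition function of a dense graphical model. Jain, Koehler and Mossel (2017) reached accuracy $\eps$ on $\Delta$-dense Ising models in time $2^{\tilde O(1/\eps^2\Delta)}$, whatever the number of vertices, and asked for the optimal dependence on $\eps$ and $\Delta$. Regularity, subsampling and convex hierarchies all lead to the same exponent $1/\eps^2$.

We answer the question for every finite family of interactions, of any order and over any finite set of spins, in the presence of external fields. Exactly three running times occur:
\[ \mathrm{poly}(1/\eps\Delta),\qquad 2^{O(1/\eps\Delta)},\qquad 2^{O(1/\eps^2\Delta)}. \]
The length of a shortest frustrated walk in a small graph built from the interactions decides which one applies. The algorithms are unconditional and work at all temperatures. Both exponents are optimal up to a power $1-o(1)$, unless 3SAT can be solved in time $2^{N^{1-\Omega(1)}}$.

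The middle class contains the ferromagnetic Potts model. To our knowledge, its algorithm is the first to beat the exponent $1/\eps^2$ for this model. As an application, we approximate multiway cut and metric labeling with a fixed number of labels to within $\eps n^2$ in time $2^{O(1/\eps)}\mathrm{poly}(n)$.
\end{abstract}

\section{Introduction}

Dense graphical models are among the few classes whose log partition function can be approximated efficiently at every temperature. Risteski \cite{Ris} used convex hierarchies to do this in time $n^{O(1/\eps^2\Delta)}$, where $\Delta$ is the density and the error is an $\eps$ fraction of the total interaction strength. Jain, Koehler and Mossel \cite{JKM} used the weak regularity lemma \cite{FK} to remove the dependence on $n$, obtaining time $2^{\tilde O(1/\eps^2\Delta)}$ for Ising and Potts models. They took the agreement between these two methods as a sign that the exponent would be hard to improve, and left the optimal running time as an open problem.

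Later work met the same exponent. It arises from the mean-field approximation \cite{JKMmf} and from correlation rounding, whose analysis is tight \cite{JKR}. It also arises from solving a random induced submodel by brute force, since the vertex sample complexity of dense optimization is now known to be $\Theta(1/\eps^2)$ \cite{BK,BW}. Faster algorithms were known when the sampled problem can itself be solved in polynomial time, as for the ferromagnetic Ising model \cite{JKMsample}. One might therefore expect a dichotomy, in which a model either is tractable or needs the exponent $1/\eps^2$.

We show that there is a third class, that it contains the ferromagnetic Potts model, and that there is no fourth. Informally:

\begin{theorem}\label{thm:informal}
Fix a finite family of interactions, and allow vertex-dependent external fields. The log partition function of the resulting $\Delta$-dense models can be approximated in time $\mathrm{poly}(1/\eps\Delta)$, $2^{O(1/\eps\Delta)}$ or $2^{O(1/\eps^2\Delta)}$, according as the \emph{frustration length} of the family is infinite, finite and at least $3$, or at most $2$. If 3SAT needs time $2^{N^{1-o(1)}}$, then the exponent is essentially optimal for every family in the last two classes.
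\end{theorem}

Our main contributions are the $2^{O(1/\eps\Delta)}$ algorithm and the exact description of the families that admit one. The other parts of the theorem are closer to earlier work.
\begin{itemize}
\item The boundary of the first class is supermodularity. This is the known boundary for exact optimization with unary terms \cite{DJKK,KZ}, and our flip graph is essentially the graph on pairs of labels used by Kolmogorov and \v{Z}ivn\'y \cite{KZ}. In their setting only the existence of a frustrated walk matters. In ours its length matters as well. The algorithm for this class extends Koehler's \cite{Koe} use of submodular minimization for the mean-field Ising problem.
\item The upper bound for the third class is essentially known \cite{JKM,JKMsample,JKR,MS}. As for lower bounds, the dependence on $\Delta$ at fixed $\eps$ was treated in \cite{FLP,JKR}. For free games, Aaronson, Impagliazzo and Moshkovitz \cite{AIM} proved a conditional lower bound with $1/\eps$ in the exponent, and Golowich \cite{Gol} recently raised this to almost $1/\eps^2$. We need a bound of the latter kind for each fixed family of interactions, and we include a direct proof.
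\end{itemize}

The new algorithm is also of interest at zero temperature. Additive approximation schemes for dense constraint satisfaction go back to \cite{AKK,FK}, and the dependence $2^{O(1/\eps^2)}$ was obtained in \cite{MS}. For multiway cut and metric labeling we reduce it to $2^{O(1/\eps)}$. Thus the error that can be reached in time $2^{t}\mathrm{poly}(n)$ drops from $O(n^2/\sqrt t)$ to $O(n^2/t)$.

\section{Overview of results}

\subsection{Notation and definitions}

Fix integers $q,k\ge2$ and a finite nonempty family $\cL$ of rational-valued functions $f\colon[q]^k\to[-1,1]$. Interactions of lower order are included by adding dummy arguments. Implicit constants may depend on $\cL$ unless we say otherwise.

\begin{defn}
An \emph{$\cL$-model} on $n$ vertices consists of an inverse temperature $\beta>0$, fields $h(u,a)\in[-1,1]$ for $u\in[n]$, $a\in[q]$, and couplings $J^f_{\mathbf u}\ge0$ for $f\in\cL$, $\mathbf u\in[n]^k$. We require $\sum_fJ^f_{\mathbf u}\le1$, and $J^f_{\mathbf u}=0$ if $\mathbf u$ has a repeated entry. Put
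\[
\cE(x)=\frac1{n^k}\sum_{f,\mathbf u}J^f_{\mathbf u}f(x_{u_1},\dots,x_{u_k})+\frac1n\sum_uh(u,x_u),\qquad Z=\sum_{x\in[q]^n}e^{\beta n\cE(x)} .
\]
Let $\bar J=n^{-k}\sum_{f,\mathbf u}J^f_{\mathbf u}$. The model is \emph{$\Delta$-dense} if $\bar J\ge\Delta$. An \emph{$\eps$-approximation} is a number within $\eps(n+\beta n\bar J)$ of $\log Z$.
\end{defn}

The quantity $\beta n\bar J$ is the total interaction strength, written $\|\vec J\|_1$ in \cite{JKM}. When $\beta$ is chosen so that the largest coupling is $1$, our notions of density and accuracy are the ones used there. Algorithms are given $n,\beta,\eps,\Delta$. Sampling a vertex, reading a coupling or a field, and arithmetic (including $\exp$ and $\log$) take unit time.

\begin{defn}
A \emph{flip} is an ordered pair $\alpha=(a,a')$ of distinct spins. We write $\bar\alpha=(a',a)$ and $e_\alpha=e_a-e_{a'}\in\R^q$. A \emph{section} of $\cL$ is a $q\times q$ matrix $B$ obtained from some $f\in\cL$ by fixing all but two arguments, the two free arguments being taken in either order. We write $B(\alpha,\alpha')=e_\alpha^TBe_{\alpha'}$.
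\end{defn}

\begin{defn}
The \emph{flip graph} has the flips as its vertices, with $\alpha\sim\alpha'$ if $B(\alpha,\alpha')>0$ for some section $B$. Loops are allowed. The \emph{frustration length} $\ell=\ell(\cL)$ is the least length of a walk from some flip $\alpha$ to its reverse $\bar\alpha$. If there is no such walk, then $\ell=\infty$.
\end{defn}

Sections are closed under transposition, so the flip graph is undirected. The map $\alpha\mapsto\bar\alpha$ is an automorphism of it. Unwinding the definition, $\ell\ge3$ holds if and only if
\begin{enumerate}
\item[(F1)] $B(\alpha,\alpha)\ge0$ for every section $B$ and every flip $\alpha$, and
\item[(F2)] for all flips $\alpha,\alpha'$, no two sections give $B(\alpha,\alpha')$ strictly opposite signs.
\end{enumerate}

\begin{example}\label{ex}
For a single symmetric pair interaction $f$, condition (F2) is automatic. So $\ell\ge3$ if and only if $f(a,a)+f(b,b)\ge2f(a,b)$ for all $a,b$, and otherwise $\ell=1$.
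\begin{itemize}
\item The ferromagnetic Ising model has $\ell=\infty$.
\item The ferromagnetic Potts model $f(a,b)=\mathbf 1[a=b]$ with $q\ge3$ has $\ell=3$, by the walk $(1,2)\sim(1,3)\sim(2,3)\sim(2,1)$. The same holds for $f=\mathbf 1[a_1=\dots=a_k]$.
\item Antiferromagnetic Ising and Potts models, and Ising models with couplings of both signs, have $\ell=1$. The antisymmetric rock--paper--scissors interaction has $\ell=2$.
\end{itemize}
When $q=2$ there are only two flips, so $\ell\in\{1,\infty\}$. The middle class does not occur for binary spins.
\end{example}

\subsection{Main results}

\begin{theorem}\label{thm:main}
For every $\cL$ there is a constant $C$ such that the following holds. Let $\eps,\Delta,\delta\in(0,1/2]$. Given a $\Delta$-dense $\cL$-model on $n\ge C(\eps\Delta)^{-4}$ vertices, at any temperature, an $\eps$-approximation can be computed with probability at least $1-\delta$ in time
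\[
\log(1/\delta)\cdot
\begin{cases}
\mathrm{poly}(1/\eps\Delta)&\text{if }\ell=\infty,\\
2^{O(1/\eps\Delta)}&\text{if }3\le\ell<\infty,\\
2^{O(1/\eps^2\Delta)}&\text{if }\ell\le2.
\end{cases}
\]
\end{theorem}

If polynomial time in $n$ is allowed, the algorithm for the middle class also finds configurations. This needs no assumption on the density or on $n$.

\begin{theorem}\label{thm:ground}
Suppose $\ell\ge3$. Given any $\cL$-model and $\eps\in(0,1)$, one can find in time $2^{O(1/\eps)}\mathrm{poly}(n)$, with probability at least $0.9$, a configuration $x$ with $\cE(x)\ge\max\cE-\eps$. The implicit constants depend only on $k$ and $q$.
\end{theorem}

\subsection{Approximating metric labeling and multiway cut}

In a \emph{labeling problem} we are given a graph on $[n]$, costs $c_u(a)\in[0,\infty]$, and a symmetric matrix $\mathsf d\in[0,1]^{q\times q}$ with zero diagonal. Every vertex has a label of finite cost. The goal is to minimize $\sum_uc_u(x_u)+\sum_{uv\in E}\mathsf d(x_u,x_v)$. This includes metric labeling, $0$-extension and multiway cut.

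\begin{corollary}\label{cor:label}
For fixed $q$, a labeling whose cost is within $\eps n^2$ of the minimum can be found in randomized time $2^{O(1/\eps)}\mathrm{poly}(n)$.
\end{corollary}

\begin{proof}
Shift the costs so that $\min_ac_u(a)=0$, and truncate them at $n$. A label whose cost was truncated can be replaced by a label of cost $0$ without increasing the truncated objective, so it suffices to solve the truncated problem. Take $\cL=\{-\mathsf d\}$, let $J$ be half the adjacency matrix, and put $h(u,a)=-c_u(a)/n$. Then the cost of $x$ is $-n^2\cE(x)$, and $\ell\ge3$ by Example~\ref{ex}. Now apply Theorem~\ref{thm:ground}.
\end{proof}

The triangle inequality is not needed. For instance, the corollary covers Max-Cut on graphs given with a proper coloring by boundedly many colors. Use labels (color, side), enforce the colors through the costs, and charge $1$ for two labels with different colors and the same side.

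\subsection{Tightness of our results}

The lower bounds are reductions from the following problem. Dinur's PCP theorem \cite{Din} and the linear-size reductions of \cite{PY} give constants $\tau\ge3$ and $\mu\in(0,1)$ with this property: 3SAT with $N$ clauses reduces in polynomial time to estimating, within $\mu M$, the maximum cut of a graph with maximum degree $\tau$ and $M\le N\log^{O(1)}N$ edges. Call this estimation problem \textsc{GapCut}. We do not assume the Exponential Time Hypothesis, only the following weaker statement (compare the hypothesis SH in \cite{SH}).

\begin{hypothesis}\label{hyp}
There is no $\gamma>0$ for which 3SAT with $N$ clauses has a randomized algorithm running in time $2^{O(N^{1-\gamma})}$.
\end{hypothesis}

\begin{theorem}\label{thm:lower}
Suppose $\ell<\infty$. Let $\Lambda=1/\eps\Delta$ if $\ell\ge3$, and $\Lambda=1/\eps^2\Delta$ if $\ell\le2$. There is a constant $c>0$ such that, for all $\eps\le c$ and $\Delta\le1/2$, \textsc{GapCut} with $M\le c\Lambda$ edges reduces in randomized time $\mathrm{poly}(\Lambda)$ to one instance of the problem in Theorem~\ref{thm:main}.

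Consequently, under Hypothesis~\ref{hyp}, that problem has no algorithm running in time $2^{O(\Lambda^{1-\gamma})}\mathrm{poly}(n)$ for any $\gamma>0$. This remains true if $\Delta\le1/2$ is held fixed, or if $\eps\le c$ is held fixed.
\end{theorem}

The reductions use the external fields. We do not classify models without fields, which can be easier.

\subsection{Outline of the techniques}

After sampling polynomially many vertices (Section~\ref{sec:sample}), the task is to maximize the mean-field functional $\Phi$ over product measures. This functional is not concave. Suppose, however, that we could draw samples from a maximizer $p^*$. For any current point $p$, a few samples would give a random direction whose expected inner product with $p^*-p$ is at least $\Phi(p^*)-\Phi(p)$. Mirror descent along such directions converges to the \emph{global} maximum. We have no such samples, but we can try all their possible spins, as in the exhaustive sampling of \cite{AKK}. Running $t$ steps then costs $2^{O(t)}$, and the usual rate $1/\sqrt t$ gives the usual exponent $1/\eps^2$.

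The rate improves to $1/t$ if the noise in the directions is bounded by the current suboptimality, a principle familiar from variance reduction in convex optimization \cite{JZ}. The key step, Lemma~\ref{lem:key}, shows that $\ell\ge3$ implies such a bound. Large noise means that many interacting vertices are undecided. We then push all undecided vertices along two flips at once. By (F1) and (F2) no second-order terms cancel, so the energy rises by an amount proportional to the noise.

Two difficulties remain, and Section~\ref{sec:md} deals with both. First, the lemma controls the noise of samples from $p$, whereas our samples come from $p^*$. We add a second-order term to the update, which turns any excess noise into progress toward $p^*$. Second, the lemma loses an additive term equal to the temperature. The entropy supplies a contraction of the same order, and the two effects cancel in the final rate.

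For the lower bounds (Section~\ref{sec:lower}), a frustrated walk simulates an antiferromagnetic edge. A long walk needs new vertices for each edge, so it simulates sparse instances. A walk of length at most $2$ simulates dense signed instances, and these can hide a hard problem at the scale of square-root fluctuations.

\section{Preliminaries}

Write $T=1/\beta$. If $\beta<1$, we multiply $J$ and $h$ by $\beta$ and set $\beta=1$. This changes neither $Z$ nor the permitted error. So in proving Theorem~\ref{thm:main} we may assume that
\begin{equation}\label{eq:norm}
T\le1\quad\text{and}\quad T+\bar J\ge\Delta,
\end{equation}
and we must estimate $\frac Tn\log Z$ within $\eps(T+\bar J)$. Sections~\ref{sec:sample}--\ref{sec:super} assume $T\le1$ and do not use density. Sections~\ref{sec:noise} and~\ref{sec:md} also allow $T=0$.

Let $\cP$ be the set of families $p=(p_u)_{u\in[n]}$ of distributions on $[q]$. We identify $p$ with the distribution $p_u(a)/n$ on $[n]\times[q]$. For $z_i=(u_i,a_i)$, let
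\[F_0(z_1,\dots,z_k)=\sum_fJ^f_{\mathbf u}f(a_1,\dots,a_k),\]
and let $F$ be the average of $F_0$ over all orderings of its arguments. Then $|F|\le1$. Placing a measure in an argument means integrating that argument, and $p^j$ stands for $j$ copies of $p$. We write $\langle\xi,p\rangle$ for the integral of $\xi\colon[n]\times[q]\to\R$, and $\E_u$ for the average over vertices. With $H$ denoting entropy, define
\[
\Phi(p)=F(p^k)+\langle h,p\rangle+T\,\E_uH(p_u),\qquad\Phi^*=\max_{\cP}\Phi,\qquad G(p)=\Phi^*-\Phi(p).
\]
The first two terms of $\Phi(p)$ add up to the expectation of $\cE$ under $\prod_up_u$. We also put
\[
\Var_p(\xi)=\E_u\Var_{a\sim p_u}\xi(u,a),\qquad\osc(\xi)=\max_{u,a,a'}|\xi(u,a)-\xi(u,a')|.
\]
Note that $\Var_p$ is a positive semidefinite quadratic form. If $p$ has full support, $\log p$ denotes the function $(u,a)\mapsto\log p_u(a)$. For every $p'\in\cP$ we then have the standard relations
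\begin{gather}
\E_uH(p'_u)-\E_uH(p_u)=-\langle\log p,p'-p\rangle-\KL(p'\|p),\label{eq:ent}\\
\KL(p'\|p)\le\E_u\sum_a\frac{(p'_u(a)-p_u(a))^2}{p_u(a)}.\label{eq:chi}
\end{gather}

\section{Reducing the number of vertices using exchangeability}\label{sec:sample}

Draw $v_1,\dots,v_m$ independently and uniformly from $[n]$. The \emph{sampled model} on $[m]$ has couplings $J^f_{(v_{i_1},\dots,v_{i_k})}$, fields $h(v_i,\cdot)$ and the same temperature. It is again an $\cL$-model. Let $\Phi_m$ be its mean-field functional and $\Phi_m^*$ the maximum.

We need to compare $\frac Tn\log Z$, $\Phi^*$ and $\Phi^*_m$. Such comparisons are known in many settings, often with better rates \cite{JKMsample,JKR,BK,BW}. Any polynomial rate is enough here. We give a short proof in our generality, using the conditioning method of \cite{BRS,BH}.

\begin{lemma}\label{lem:exch}
Let $m\ge4k^2$ and $t=\lfloor\sqrt m\rfloor$. Let $Y_i=(v_i,x_i)\in[n]\times[q]$, $i\le m$, be exchangeable, with $v_1,\dots,v_m$ independent and uniform. Then
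\[
\E F(Y_1,\dots,Y_k)+\E h(Y_1)+T\,H(x_m\mid v_m,Y_{\le t})\le\Phi^*+O(m^{-1/4}).
\]
\end{lemma}

\begin{proof}
For $s\le t$, independence of the $v_i$ gives
\[
(m-s)I(v_m;Y_{\le s})\le I(v_{>s};Y_{\le s})=I(v_{>s};x_{\le s}\mid v_{\le s})\le s\log q.
\]
Hence $I(v_m;Y_{\le s})\le(2t/m)\log q\le\log q$. The numbers $b_s=H(Y_m\mid Y_{\le s})$, $s\le t$, are therefore nonincreasing and lie within $\log q$ of $\log n$. So some $s\le t-k$ has $b_s-b_{s+k}=O(1/t)$.

Conditionally on $Y_{\le s}$, let $\nu$ be the law of $Y_m$ and let $\nu_k$ be the law of $(Y_{s+1},\dots,Y_{s+k})$. Choose $p\in\cP$ so that $p_u$ is the law under $\nu$ of the spin given the vertex $u$, wherever this is defined. Then
\[
\E\KL(\nu_k\|\nu^{\otimes k})=\sum_{j=0}^{k-1}(b_s-b_{s+j})=O(1/t),\qquad\E\KL(\nu\|p)=I(v_m;Y_{\le s})=O(t/m).
\]
By Pinsker's inequality, $\E\|\nu-p\|_1$ and $\E\|\nu_k-p^{\otimes k}\|_1$ are $O(m^{-1/4})$. Also
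\[H(x_m\mid v_m,Y_{\le t})\le H(x_m\mid v_m,Y_{\le s})=\E\sum_u\nu(\{u\}\times[q])H(p_u).\]
Thus the left side of the claim is at most $\E\Phi(p)+O(m^{-1/4})$.
\end{proof}

\begin{lemma}\label{lem:sample}
For $m,n\ge4k^2$, we have $0\le\frac Tn\log Z-\Phi^*=O(n^{-1/4})$ and $\E|\Phi_m^*-\Phi^*|=O(m^{-1/4})$.
\end{lemma}

\begin{proof}
The Gibbs variational principle gives $\Phi^*\le\frac Tn\log Z=\E\,\cE(X)+\frac TnH(X)$, where $X$ has the Gibbs distribution. Apply Lemma~\ref{lem:exch} to the sequence $Y_i=(v_i,X_{v_i})$ of length $n$, with $X$ independent of the $v_i$. The first two terms add up to $\E\,\cE(X)$, and
\[H(X)\le t\log q+\sum_uH(X_u\mid Y_{\le t})=t\log q+nH(x_n\mid v_n,Y_{\le t}).\]
This proves the first claim.

Let $p^*$ maximize $\Phi$. The variable $\Phi_m((p^*_{v_i})_{i\le m})$ has mean $\Phi^*+O(1/m)$. Its variance is $O(1/m)$, since each $v_i$ affects it by $O(1/m)$. So $\E(\Phi^*-\Phi_m^*)_+=O(m^{-1/2})$, and it remains to bound $\E\Phi^*_m$ from above.

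Choose a maximizer $P$ of $\Phi_m$ by permuting the sample at random, applying a fixed rule, and undoing the permutation. Draw $x_i\sim P_i$ independently. Then $Y_i=(v_i,x_i)$ is exchangeable, and
\[\E\Phi_m^*=\E F(Y_1,\dots,Y_k)+O(1/m)+\E h(Y_1)+T\,\E H(P_m).\]
Given $P_m$, the spin $x_m$ is independent of $(v_m,Y_{\le t})$. Hence $\E H(P_m)\le H(x_m\mid v_m,Y_{\le t})$, and Lemma~\ref{lem:exch} completes the proof.
\end{proof}

\section{Bounding the noise using correlated flips}\label{sec:noise}

Fix $p\in\cP$ with full support. For $z=(v,b)$, let $\hat z$ be the law of $(v,b')$ with $b'\sim p_v$. Define
\begin{align*}
D(\,\cdot\,;z_1,\dots,z_{k-1})&=F(\,\cdot\,,z_1,\dots,z_{k-1})-F(\,\cdot\,,\hat z_1,\dots,\hat z_{k-1}),\\
\psi(z_1,\dots,z_{k-1})&=\Var_p\big(D(\,\cdot\,;z_1,\dots,z_{k-1})\big),\qquad\qquad\kappa(p)=\psi(p^{k-1}).
\end{align*}
Thus $D$ is the field exerted by $k-1$ observed spins, minus the field that $p$ predicts from the same vertices. We have $|D|\le2$ and $0\le\psi\le4$. We call $\kappa(p)$ the \emph{noise} at $p$. Centering does not increase a second moment, so every model satisfies
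\begin{equation}\label{eq:triv}
\kappa(p)\le\E_{z\sim p^{\otimes k}}F(z)^2\le\bar J.
\end{equation}

\begin{lemma}\label{lem:key}
If $\ell\ge3$, then $\kappa(p)\le2^{k+3}q^4\,(G(p)+T)$.
\end{lemma}

\begin{proof}
For a flip $\alpha=(a,a')$, put $s_u^\alpha=p_u(a)p_u(a')$. For positions $i\ne j$, let $f_{ij}^{\mathbf c}$ be the section of $f$ whose rows are indexed by argument $i$ and whose columns are indexed by argument $j$, the other arguments being fixed to $\mathbf c$. Define
\[
W(\alpha,\alpha')=\E_{\mathbf u}\sum_fJ^f_{\mathbf u}\sum_{i\ne j}s^\alpha_{u_i}s^{\alpha'}_{u_j}\,\E_{\mathbf c\sim p}\big|f_{ij}^{\mathbf c}(\alpha,\alpha')\big|.
\]
Here $\mathbf u$ is uniform in $[n]^k$, and $\mathbf c\sim p$ means that $c_r\sim p_{u_r}$ independently for $r\ne i,j$.

We first bound $\kappa$ in terms of $W$. Given $\mathbf u$, draw $a_i,a_i'\sim p_{u_i}$ independently. Let $\partial_i$ denote the change in a function when $a_i$ is replaced by $a_i'$. Writing the variance over $a_1$ as half an expected squared difference, and then applying the Efron--Stein inequality, we get
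\[
\kappa(p)=\tfrac12\,\E_{\mathbf u,a_1,a_1'}\Var_{a_2,\dots,a_k}(\partial_1F)\le\tfrac14\sum_{j=2}^k\E(\partial_1\partial_jF)^2\le\sum_{j=2}^k\E|\partial_1\partial_jF|.
\]
The last step uses $|\partial_1\partial_jF|\le4$. Since $F$ is the symmetrization of $F_0$, the triangle inequality gives
\begin{equation}\label{eq:kW}
\kappa(p)\le\sum_{i\ne j}\E|\partial_i\partial_jF_0|\le\sum_{\alpha,\alpha'}W(\alpha,\alpha').
\end{equation}

Now fix $\alpha,\alpha'$. Reversing $\alpha'$ does not change $W(\alpha,\alpha')$, so by (F2) we may assume that $B(\alpha,\alpha')\ge0$ for every section $B$. By transposition, $B(\alpha',\alpha)\ge0$ for every section. By (F1), $B(\alpha,\alpha)$ and $B(\alpha',\alpha')$ are nonnegative too. Put
\[\delta_u=\tfrac14\big(s_u^\alpha e_\alpha+s_u^{\alpha'}e_{\alpha'}\big).\]
Then for all $u,v$ and every section $B$,
\[\delta_u^TB\,\delta_v\ge\tfrac1{16}\,s_u^\alpha s_v^{\alpha'}\,|B(\alpha,\alpha')|.\]
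Moreover $\sum_a\delta_u(a)=0$ and $|\delta_u(a)|\le p_u(a)/2$. So for $|\theta|\le1$, the point $p+\theta\delta$ lies in $\cP$ and is at least $p/2$ in every coordinate. Hence $\phi(\theta)=F_0((p+\theta\delta)^k)$ satisfies
\[
\phi''(\theta)=\E_{\mathbf u}\sum_fJ^f_{\mathbf u}\sum_{i\ne j}\E_{\mathbf c\sim p+\theta\delta}\big[\delta_{u_i}^Tf_{ij}^{\mathbf c}\,\delta_{u_j}\big]\ge2^{-k-2}\,W(\alpha,\alpha').
\]
Average $\Phi$ over the two points $p\pm\delta$. Compared with $p$, the interaction term gains at least $2^{-k-3}W(\alpha,\alpha')$ and the field term is unchanged. By \eqref{eq:ent} and \eqref{eq:chi}, the entropy term loses at most $T/4$. The average is at most $\Phi^*$, so $W(\alpha,\alpha')\le2^{k+3}(G(p)+T)$. Substituting in \eqref{eq:kW} proves the lemma.
\end{proof}

\section{Finding the global maximum using mirror descent}\label{sec:md}

Call $p\in\cP$ \emph{tame} if it has full support and $\osc(T\log p)\le6k$. Up to a constant, the gradient of $\Phi$ at $p$ is
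\[g=kF(\,\cdot\,,p^{k-1})+h-T\log p.\]
Given points $z_1,\dots,z_{k-1}\in[n]\times[q]$ and a step size $0<\eta\le1/(60k^3)$, define the functions
\begin{align*}
\zeta&=\sum_{j=1}^{k-1}D(\,\cdot\,;z_1,\dots,z_j,p^{k-1-j}),\\
\rho&=\sum_{j=1}^{k-1}(k-j)\,\psi(z_1,\dots,z_{j-1},\,\cdot\,,p^{k-1-j}),
\end{align*}
and update $p$ to $p'$ by
\begin{equation}\label{eq:update}
p'_u(a)\propto p_u(a)\,e^{\xi(u,a)},\qquad\xi=\eta(g+\zeta)+4k\eta^2\rho.
\end{equation}
For pair interactions, $\zeta=D(\,\cdot\,;z_1)$ and $\rho=\psi$. In general $|\zeta|\le2(k-1)$ and $0\le\rho\le2k^2$. The term $\rho$ moves mass toward the spins that would be noisy if they were observed.

\begin{algorithm}[h]
\caption{Mirror descent with guessed spins, with step sizes $\eta_0,\dots,\eta_{t-1}$}\label{alg}
\begin{algorithmic}
\State Draw independent uniform vertices $v_{s,j}$ for $0\le s<t$ and $1\le j<k$.
\For{every choice of spins $(b_{s,j})\in[q]^{t(k-1)}$}
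\State Let $p^{(0)}$ be uniform.
\For{$s=0,\dots,t-1$}
\State Obtain $p^{(s+1)}$ from $p^{(s)}$ by \eqref{eq:update}, with $\eta=\eta_s$ and $z_j=(v_{s,j},b_{s,j})$.
\EndFor
\EndFor
\State \Return the point $p^{\mathrm{out}}$ with the largest value of $\Phi$ among all points computed.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} runs in time $q^{t(k-1)}\mathrm{poly}(n,q,t)$. We first show that the gradient is small near the optimum.

\begin{lemma}\label{lem:grad}
If $p$ is tame, then $\Var_p(g)\le10k^2G(p)$.
\end{lemma}

\begin{proof}
Let $V=\Var_p(g)$, and let $\bar g(u,\cdot)$ be $g(u,\cdot)$ centered under $p_u$. Then $|\bar g|\le\osc(g)\le9k$. Put $\theta=1/(5k^2)$ and $\delta_u(a)=\theta p_u(a)\bar g(u,a)$, so that $p+\delta\in\cP$. We have $\langle g,\delta\rangle=\theta V$ and $\E_u\|\delta_u\|_1\le\theta\sqrt V$. By \eqref{eq:chi}, $\KL(p+\delta\|p)\le\theta^2V$. Taylor's theorem and \eqref{eq:ent} now give
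\[
G(p)\ge\Phi(p+\delta)-\Phi(p)\ge\theta V-\binom k2\theta^2V-T\theta^2V\ge\frac{\theta V}2.\qedhere
\]
\end{proof}

Fix a maximizer $p^*$ of $\Phi$. In the next lemma the samples come from $p^*$, but the bound involves only the noise at $p$.

\begin{lemma}\label{lem:step}
If $p$ is tame, then so is $p'$. If moreover $z_1,\dots,z_{k-1}$ are independent samples from $p^*$, then
\[
\E\KL(p^*\|p')\le(1-\eta T)\KL(p^*\|p)-\tfrac34\eta\,G(p)+4k^2\eta^2\kappa(p).
\]
\end{lemma}

\begin{proof}
Write $\xi=\eta(w-T\log p)$, where $w=kF(\,\cdot\,,p^{k-1})+h+\zeta+4k\eta\rho$. Then $\osc(w)\le2(3k-1)+8k^3\eta\le6k$. Up to a function of the vertex alone,
\[T\log p'=(1-\eta T)\,T\log p+\eta T\,w,\]
so $p'$ is tame. Also $\osc(\xi)\le12k\eta\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
\begin{equation}\label{eq:mw}
\KL(p^*\|p')-\KL(p^*\|p)=-\langle\xi,p^*\rangle+\E_u\log\E_{a\sim p_u}e^{\xi(u,a)}\le-\langle\xi,p^*-p\rangle+\Var_p(\xi).
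\end{equation}

Consider first the linear term. The vertex of $z_j$ is uniform, so the mean of the random measure $\hat z_j$ is $p$. Therefore
\[kF(\,\cdot\,,p^{k-1})+\E\zeta=\sum_{j=0}^{k-1}F(\,\cdot\,,(p^*)^j,p^{k-1-j}).\]
When integrated against $p^*-p$, this sum telescopes to $F((p^*)^k)-F(p^k)$. Together with \eqref{eq:ent}, this gives
\begin{equation}\label{eq:drift}
\E\langle g+\zeta,p^*-p\rangle=G(p)+T\KL(p^*\|p).
\end{equation}
Let $\Psi_j=\psi((p^*)^j,p^{k-1-j})\ge0$ and $S=\Psi_1+\dots+\Psi_{k-1}$. Note that $\Psi_0=\kappa:=\kappa(p)$. Then
\begin{equation}\label{eq:bonus}
\E\langle\rho,p^*-p\rangle=\sum_{j=1}^{k-1}(k-j)(\Psi_j-\Psi_{j-1})=S-(k-1)\kappa.
\end{equation}

Now consider the variance. By convexity of $\Var_p$, the $j$th summand of $\zeta$ has expected variance at most $\Psi_j$. Hence $\E\Var_p(\zeta)\le kS$. Since $0\le\rho\le2k^2$,
\[\E\Var_p(\rho)\le2k^2\,\E\langle\rho,p\rangle\le2k^3(S+\kappa).\]
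As $96k^4\eta^2\le1$, it follows that
\begin{align}
\E\Var_p(\xi)&\le3\eta^2\Var_p(g)+3k\eta^2S+96k^5\eta^4(S+\kappa)\notag\\
&\le3\eta^2\Var_p(g)+4k\eta^2S+k\eta^2\kappa.\label{eq:var}
\end{align}
Insert \eqref{eq:drift}, \eqref{eq:bonus} and \eqref{eq:var} into \eqref{eq:mw}. The terms in $S$ cancel, and the coefficient of $\eta^2\kappa$ is $4k(k-1)+k\le4k^2$. Finally, Lemma~\ref{lem:grad} gives $3\eta^2\Var_p(g)\le30k^2\eta^2G(p)\le\eta G(p)/4$.
\end{proof}

\begin{lemma}\label{lem:rate}
\begin{enumerate}
\item[(a)] For any model and any constant step size $\eta\le1/(60k^3)$,
\[\E\,G(p^{\mathrm{out}})\le\frac{2\log q}{\eta t}+6k^2\eta\bar J.\]
\item[(b)] Suppose that $K\ge1$ and that $\kappa(p)\le K(G(p)+T)$ for all $p$ with full support. Take $\eta_s=1/r_s$, where $r_s=60k^3K+(s+1)T/2$. Then
\[\E\,G(p^{\mathrm{out}})\le\frac{150\,k^3K\log q}{t}.\]
\end{enumerate}
\end{lemma}

\begin{proof}
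For the analysis, draw $b_{s,j}\sim p^*_{v_{s,j}}$ independently. This selects one of the runs made by the algorithm. In that run, the points used at step $s$ are independent samples from $p^*$, and they are independent of $p^{(s)}$. Let $a_s=\E\KL(p^*\|p^{(s)})$ and $G_s=\E\,G(p^{(s)})$ along this run. All iterates are tame, $a_0\le\log q$, and $\E\,G(p^{\mathrm{out}})\le\min_sG_s$.

For (a), Lemma~\ref{lem:step} and \eqref{eq:triv} give $\frac34\eta G_s\le a_s-a_{s+1}+4k^2\eta^2\bar J$. Sum over $s<t$.

For (b), we have $4k^2K\eta_s\le1/4$, so Lemma~\ref{lem:step} gives
\[
a_{s+1}\le\Big(1-\frac T{r_s}\Big)a_s-\frac{G_s}{2r_s}+\frac{4k^2KT}{r_s^2}.
\]
We use the weighted averaging that is standard for strongly convex problems \cite{LSB}. Multiply by $r_s^2$ and note that $r_s(r_s-T)\le r_{s-1}^2$. Summing, with $r=r_{-1}=60k^3K$, we get
\[\sum_{s<t}r_sG_s\le2r^2\log q+8k^2KTt.\]
Since $\sum_{s<t}r_s\ge rt+Tt^2/4$, we conclude that $\min_sG_s\le(2r\log q+32k^2K)/t$, which implies the claim.
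\end{proof}

\section{Solving unfrustrated models using submodular minimization}\label{sec:super}

\begin{lemma}\label{lem:super}
If $\ell=\infty$, then $\Phi^*$ can be computed within $\gamma$ in time $\mathrm{poly}(n,1/\gamma)$.
\end{lemma}

\begin{proof}
We first order the spins. Call a flip \emph{isolated} if it meets no edge or loop of the flip graph. In that case $B(\alpha,\alpha')=B(\alpha',\alpha)=0$ for all $B$ and $\alpha'$. Since $\ell=\infty$, reversal matches the other components in pairs. Choose one component from each pair and call its flips \emph{positive}. If $\alpha,\alpha'$ are positive, then $B(\alpha,\alpha')\ge0$ for every section, because otherwise $\alpha\sim\bar\alpha'$.

View the positive flips as arcs on $[q]$, and suppose that $\alpha_1,\dots,\alpha_r$ form a directed cycle. There are a positive flip $\alpha'$ and a section $B$ with $B(\alpha_1,\alpha')>0$. Then $\sum_iB(\alpha_i,\alpha')>0$, which contradicts $\sum_ie_{\alpha_i}=0$. So we can relabel the spins so that every positive flip $(a,a')$ has $a>a'$. Every flip $(a,a-1)$ is then positive or isolated, and therefore
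\begin{equation}\label{eq:monge}
B\big((a,a-1),(b,b-1)\big)\ge0\qquad\text{for all sections $B$ and all }a,b\ge2.
\end{equation}

Use the coordinates $y_u(a)=\sum_{b\ge a}p_u(b)$, so that $p_u=e_1+\sum_{a\ge2}y_u(a)e_{(a,a-1)}$. The feasible vectors $y_u$ form a lattice under coordinatewise maximum and minimum. The function $F(p^k)+\langle h,p\rangle$ is affine in each $y_u$. By \eqref{eq:monge}, it has increasing differences in each pair $y_u,y_v$ with $u\ne v$. These two properties imply that it is supermodular on the product lattice \cite{Top}. The entropy is a sum of concave functions of the differences $y_u(a)-y_u(a+1)$, so it is supermodular as well.

Restrict all coordinates to multiples of $1/L$. This lowers the maximum by $O(\log L/L)$. In unary encoding, the grid is a family of subsets of a set of size $n(q-1)L$ that is closed under union and intersection and is described by explicit implications. A supermodular function can be maximized over such a family in strongly polynomial time \cite{GLS}. It suffices to take $L=O(\gamma^{-2})$.
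\end{proof}

\section{Putting it all Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume \eqref{eq:norm}, and let $c>0$ be a small constant. Sample $m=\lceil(c\eps\Delta)^{-4}\rceil$ vertices, and take $C=c^{-4}$. By Lemma~\ref{lem:sample},
\[\E\Big|\Phi_m^*-\frac Tn\log Z\Big|=O(c\eps\Delta).\]
We estimate $\Phi^*_m$ as follows.
\begin{itemize}
\item If $\ell=\infty$, apply Lemma~\ref{lem:super} to the sampled model with $\gamma=c\eps\Delta$.
\item If $3\le\ell<\infty$, run Algorithm~\ref{alg} on the sampled model with $t=\lceil1/(c\eps\Delta)\rceil$. By Lemmas~\ref{lem:key} and~\ref{lem:rate}(b), the expected error of $\Phi_m(p^{\mathrm{out}})$ is $O(c\eps\Delta)$.
\item If $\ell\le2$, run Algorithm~\ref{alg} with $\eta=c\eps$ and $t=\lceil1/(c^2\eps^2\Delta)\rceil$. The expected density of the sampled model is at most $\bar J$. By Lemma~\ref{lem:rate}(a), the expected error is $O(c\eps(\Delta+\bar J))$.
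\end{itemize}
The running times are as claimed. For small $c$, the total expected error is at most $\eps(T+\bar J)/10$. By Markov's inequality, multiplying the estimate by $\beta n$ gives an $\eps$-approximation with probability at least $0.9$. Return the median of $O(\log(1/\delta))$ independent runs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ground}]
Run Algorithm~\ref{alg} on the whole model with $T=0$ and $t=O(1/\eps)$. Here $\Phi^*=\max\cE$. By Lemmas~\ref{lem:key} and~\ref{lem:rate}(b) and Markov's inequality, $G(p^{\mathrm{out}})\le\eps$ with probability at least $0.9$. The method of conditional expectations then gives $x$ with $\cE(x)\ge\Phi(p^{\mathrm{out}})$.
\end{proof}

\section{Proving the lower bounds using frustrated walks}\label{sec:lower}

Let $A\in[-1,1]^{N\times N}$ be symmetric with zero diagonal. Put
\[\opt(A)=\max_{\sigma\in\{\pm1\}^N}\sum_{i<j}A_{ij}\sigma_i\sigma_j,\qquad\|A\|_1=\sum_{i<j}|A_{ij}|.\]
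By multilinearity, the maximum over $[-1,1]^N$ is the same. Flips $\alpha_1,\dots,\alpha_N$ \emph{realize} $A$ if $\alpha_i\sim\alpha_j$ whenever $A_{ij}>0$, and $\alpha_i\sim\bar\alpha_j$ whenever $A_{ij}<0$.

\begin{lemma}\label{lem:embed}
Suppose $\ell<\infty$. Given $A$, flips realizing it, and $\eps,\Delta\le1/2$, one can construct in time $\mathrm{poly}(N/\eps\Delta)$ a $\Delta$-dense $\cL$-model on $n\ge C(\eps\Delta)^{-4}$ vertices with the following property. From any $\eps$-approximation one can compute $\opt(A)$, in the same time, within $O(\eps\|A\|_1+\eps\Delta N^2)$.
\end{lemma}

\begin{proof}
Take blocks $V_1,\dots,V_N$ of size $b$, and blocks $P_{r,a}$ of size $Nb$ for $r\in[k]$ and $a\in[q]$. These contain $n_0=(1+kq)Nb$ vertices. Add a block $V_0$ to bring the total to $n=4kn_0$. Choose $b$ so that $n\ge\max\{4k^2,C(\eps\Delta)^{-4}\}$. The \emph{allowed} spins on $V_i$ are the two entries of $\alpha_i$, encoded as $\sigma=1$ and $\sigma=-1$. The only allowed spin on $P_{r,a}$ is $a$.

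At least half of all $k$-tuples consist of distinct vertices of $V_0$. Give each of them coupling $2\Delta$ for one fixed member of $\cL$, and put no field on $V_0$. This makes the model $\Delta$-dense. The contribution of $V_0$ to $\cE$ depends only on the number of spins of each kind, so its maximum can be computed in time $\mathrm{poly}(n)$.

Let $\lambda$ be the least nonzero value of $|B(\alpha,\alpha')|$ over all sections and flips. For each $i<j$ with $A_{ij}\ne0$, choose a section $B=f^{\mathbf c}_{rs}$ such that $B(\alpha_i,\alpha_j)$ has the sign of $A_{ij}$. Set
\[J^f_{\mathbf u}=\lambda A_{ij}/B(\alpha_i,\alpha_j)\in[0,|A_{ij}|]\]
for all $\mathbf u$ with $u_r\in V_i$, $u_s\in V_j$, and $u_{r'}\in P_{r',c_{r'}}$ for the other positions $r'$. No tuple is used twice, and $\bar J\le2\Delta+\|A\|_1/N^2$.

On allowed configurations, these couplings contribute
\[
\mathrm{const}+\frac1n\sum_ul_u\sigma_u+\frac{\lambda'}{N^2}\sum_{i<j}A_{ij}m_im_j
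\]
to $\cE$. Here $m_i$ is the average of $\sigma$ on $V_i$, and $\lambda'=\frac\lambda4(4k(1+kq))^{-k}$. A vertex outside $V_0$ lies in at most $kn_0^{k-1}\le n^{k-1}/4$ coupled tuples, so $|l_u|\le1/4$. Give the allowed spins the field $-l_u\sigma_u$ on the blocks $V_i$ and the field $0$ on the blocks $P_{r,a}$. Give every other spin outside $V_0$ the field $-1$.

Moving a vertex from a forbidden spin to an allowed one gains at least $3/(4n)$ from the field and loses at most $1/(2n)$ from the interactions. So every maximizer is allowed, and $\max\cE=c_0+\lambda'\opt(A)/N^2$ for a number $c_0$ that we can compute. Finally take $\beta=1/\eps\Delta$. Then $0\le\frac1{\beta n}\log Z-\max\cE\le\eps\Delta\log q$. An $\eps$-approximation therefore gives $\max\cE$ within $O(\eps\Delta+\eps\|A\|_1/N^2)$.
\end{proof}

The next lemma spreads a sparse instance over a dense one. It uses the classical fact that a random matrix embeds $\ell_2$ into $\ell_1$ almost isometrically, with only a constant factor more coordinates \cite{FLM}. This fact was used in hardness reductions by Regev and Rosen \cite{RR}.

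\begin{lemma}\label{lem:dense}
Suppose $\ell\le2$. There are constants $d_0,c_1>0$ such that, given a \textsc{GapCut} instance with $M$ edges and an integer $d_0\le d\le M$, one can construct in randomized polynomial time a matrix $A$ and flips realizing it, with $N=O(M)$ and $\|A\|_1=O(Md)$. With probability at least $0.99$, any estimate of $\opt(A)$ within $c_1M\sqrt d$ solves the instance.
\end{lemma}

\begin{proof}
Delete isolated vertices. Add isolated edges until the number $M'\le2M$ of edges is divisible by $d$, and let $\mathrm{cut}^*$ be the new maximum cut. Put $R=\lceil2/\mu\rceil$ and $\theta=\mu/(32\sqrt R)$.

Split the edges into groups of size $d$. For group $g$, let $w_g\in\{0,\pm1\}^{(R+1)d}$ list the numbers $(\sigma_u-\sigma_v)/2$ for its edges $uv$, followed by $Rd$ new spins. Then $\|w_g\|_2^2=Rd+s_g$, where $s_g\le d$ counts the edges of the group cut by $\sigma$.

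Let $Q$ be an $Ld\times(R+1)d$ matrix of independent uniform signs. If $L$ and $d_0$ are large constants, then with probability at least $0.99$,
\begin{equation}\label{eq:flm}
\Big|\frac{\|Qw\|_1}{Ld}-\sqrt{2/\pi}\,\|w\|_2\Big|\le\theta\sqrt d\qquad\text{for all }w\in\{0,\pm1\}^{(R+1)d}.
\end{equation}
Indeed, by Stirling's formula the mean of $\|Qw\|_1/Ld$ is $\sqrt{2/\pi}\,\|w\|_2+O(1)$. By McDiarmid's inequality, a deviation of $\theta\sqrt d/2$ from the mean has probability at most $2\exp(-\theta^2Ld/(8R+8))$. A union bound over $w$ gives \eqref{eq:flm}.

Introduce spins $y_g\in\{\pm1\}^{Ld}$ for each group, and let $A$ be the matrix of coefficients of
\[\frac1\tau\sum_gy_g^TQw_g.\]
Its entries lie in $[-1,1]$. Let $U_g$ be the set of spins that occur in $y_g$ or $w_g$. Then $|U_g|=O(d)$, so $N=O(M)$ and $\|A\|_1=O(Md)$. Maximizing over $y_g$ turns $y_g^TQw_g$ into $\|Qw_g\|_1$. Moreover,
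\[\Big|\sqrt{Rd+s_g}-\sqrt{Rd}-\frac{s_g}{2\sqrt{Rd}}\Big|\le\frac{\sqrt d}{8R^{3/2}}.\]
Summing over the $M'/d$ groups and using \eqref{eq:flm}, we find that
\[
\Big|\frac{\tau\sqrt{2\pi R}}{L\sqrt d}\,\opt(A)-2RM'-\mathrm{cut}^*\Big|\le M'\Big(\frac1{4R}+4\theta\sqrt R\Big)\le\frac{\mu M}2.
\]
So an estimate of $\opt(A)$ within a small constant times $M\sqrt d$ solves the instance.

It remains to realize $A$. If $\ell=2$, there are flips with $\alpha\sim\alpha'\sim\bar\alpha$. Assign $\alpha$ to the spins in the vectors $y_g$ and $\alpha'$ to all other spins. Every nonzero entry of $A$ joins these two sets, and both signs are available.

If $\ell=1$, there is a flip with $\alpha\sim\bar\alpha$, and assigning it to all spins realizes any nonpositive matrix. We replace $A$ by such a matrix. Let $\Pi=\sum_g\mathbf 1_{U_g}\mathbf 1_{U_g}^T$. This matrix is positive semidefinite, and $|A_{ij}|\le\Pi_{ij}\le\tau$. On $[N]\times\{\pm1\}$, define
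\[A'_{(i,a),(j,b)}=\frac{abA_{ij}-\Pi_{ij}}{2\tau}\in[-1,0].\]
For $\sigma=(\sigma^+,\sigma^-)\in\{\pm1\}^{2N}$,
\[
2\tau\,\sigma^TA'\sigma=(\sigma^+-\sigma^-)^TA(\sigma^+-\sigma^-)-(\sigma^++\sigma^-)^T\Pi(\sigma^++\sigma^-).
\]
This is at most $8\opt(A)$, with equality when $\sigma^+=-\sigma^-$ is optimal for $A$. After we delete the diagonal of $A'$, the value $\opt(A')$ is $\frac2\tau\opt(A)$ plus a known constant. Since $\|A'\|_1=O(\sum_g|U_g|^2)=O(Md)$, we may use $A'$ in place of $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Instances with $M=O(1)$ can be solved directly, and isolated vertices can be deleted.

Suppose $3\le\ell<\infty$, and let $\alpha_0\sim\alpha_1\sim\dots\sim\alpha_\ell=\bar\alpha_0$. Assign $\alpha_0$ to every vertex of the graph. Replace each edge by a path of length $\ell$ whose inner vertices are assigned $\alpha_1,\dots,\alpha_{\ell-1}$. Give its last edge weight $-1$ and its other edges weight $1$. These flips realize the resulting matrix $A$. The best value of a path is $\ell$ if its endpoints have different spins, and $\ell-2$ otherwise. So $\opt(A)$ equals $(\ell-2)M$ plus twice the maximum cut. Both $N$ and $\|A\|_1$ are $O(M)$, so the error in Lemma~\ref{lem:embed} is $O(\eps M+\eps\Delta M^2)=O(cM)$. This is below $\mu M$ for small $c$.

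Suppose $\ell\le2$. Apply Lemma~\ref{lem:dense} with $d=\min\{M,\lfloor c_2^2/\eps^2\rfloor\}$, where $c_2$ is a small constant and $c$ is much smaller, so that $d\ge d_0$. The error in Lemma~\ref{lem:embed} is
\[O(M\sqrt d)\cdot\big(\eps\sqrt d+\eps\Delta M/\sqrt d\big).\]
The first term in parentheses is at most $c_2$. The second is at most $c_2$ if $d=M$, and at most $2\eps^2\Delta M/c_2\le2c/c_2$ otherwise. So the error is below $c_1M\sqrt d$ for suitable $c_2$ and $c$.

For the last assertions, choose the parameters so that $M\le c\Lambda=O(M)$. This can be done with either parameter held fixed. An algorithm running in time $2^{O(\Lambda^{1-\gamma})}\mathrm{poly}(n)$, with $0<\gamma<1$, would then decide 3SAT with $N$ clauses in randomized time $2^{O(N^{1-\gamma/2})}$.
\end{proof}

\section{Extension: Potts models with many spins}

Section~\ref{sec:md} depends on $q$ only through $\log q$ and the constant $K$. For the Potts model, $K$ can be taken independent of $q$.

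\begin{theorem}
Let $\mathsf d(a,b)=\mathbf 1[a\ne b]$, with $q$ part of the input. The labeling problem, and in particular multiway cut with $q$ terminals, can be solved within $\eps n^2$ in randomized time $q^{O(\log q/\eps)}\mathrm{poly}(n)$. The implicit constants are absolute.
\end{theorem}

\begin{proof}
Up to an additive constant, the model in Corollary~\ref{cor:label} has $F((u,a),(v,b))=J_{uv}\mathbf 1[a=b]$, with $J$ symmetric. Let $C_u=\mathrm{diag}(p_u)-p_up_u^T$, which is positive semidefinite. From the definition of the noise,
\[\kappa(p)=\E_{u,v}J_{uv}^2\tr(C_uC_v)\le\E_{u,v}J_{uv}\tr(C_uC_v).\]
Let $\chi$ be uniform in $\{\pm1\}^q$, and put $\delta_u=C_u\chi/4$. Then $\delta_u$ has mean zero, its entries sum to zero, and $|\delta_u(a)|\le p_u(a)/2$. By \eqref{eq:ent} and \eqref{eq:chi},
\[
G(p)\ge\E_\chi\Phi(p+\delta)-\Phi(p)\ge\tfrac1{16}\E_{u,v}J_{uv}\tr(C_uC_v)-\tfrac T4.
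\]
So Lemma~\ref{lem:rate}(b) applies with $K=16$. The proof of Theorem~\ref{thm:ground} then needs only $t=O(\log q/\eps)$ steps.
\end{proof}

\end{document}
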